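\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\calG}{\mathcal{G}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mD}{\bm{D}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mL}{\bm{L}}
\newcommand{\mP}{\bm{P}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\est}{\overline{\bm{\omega}}}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}

\title{A Short Proof of the Error Guarantee for Diagonal of Forest Matrix via Binomial Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The diagonal of the forest matrix measures the importance of the nodes of a network. The algorithm \textsc{SCFV+} of Sun and Zhang estimates it in any digraph by sampling spanning converging forests. Their main theorem states that $\lceil(\frac{2}{3\epsilon}+\frac{1}{4\epsilon^2})\log\frac{2}{\delta}\rceil$ forests give relative error at most $\epsilon$ at any given node with probability at least $1-\delta$. The existing proofs calculate the variance of the estimator and import three results: the matrix-forest theorem, degree bounds for the diagonal, and a Bernstein-type inequality. In this paper, we give a short proof that imports none of these results and calculates no variance. A cancellation among forests that differ at one node reduces the theorem to a statement about the binomial distribution, and one integral proves that statement. The argument also lowers the term $\frac{2}{3\epsilon}$ to $\frac{1}{4\epsilon}$.
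\end{abstract}

\section{Introduction}

For a graph with Laplacian matrix $\mL$, the forest matrix $\Om=(\mI+\mL)^{-1}$ records how the nodes are joined in spanning rooted forests~\cite{ChSh97}. It describes equilibria in opinion dynamics~\cite{SuZh23}, and its diagonal determines the forest closeness centrality of an undirected graph~\cite{JiBaZh19,GrAnPrMe21}.

Large networks rule out direct inversion, so the diagonal has to be estimated. For this task Sun and Zhang~\cite{SuZh24} designed the sampling algorithm \textsc{SCFV+}. Their main result~\cite[Theorem~6.3]{SuZh24} is that, for every digraph, every node, and all $\epsilon,\delta\in(0,1)$, the algorithm has relative error at most $\epsilon$ with probability at least $1-\delta$ when the number of sampled forests is
\begin{equation}\label{eq-old}
l=\left\lceil\left(\frac{2}{3\epsilon}+\frac{1}{4\epsilon^2}\right)\log\frac{2}{\delta}\right\rceil .
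\end{equation}
Their proof treats the estimator as a general bounded random variable. It finds the mean from the matrix-forest theorem, expands the second moment, maximizes the relative variance, bounds the deviations through degree bounds from~\cite{SuZh23}, and inserts these quantities into a Bernstein-type inequality~\cite{ChLu06}. One cannot simply drop the variance and use Hoeffding's bound for variables of bounded range~\cite{Ho63}, since this doubles the leading term to $\frac{1}{2\epsilon^2}$.

In this paper, we work instead with the exact distribution of the output. Our contributions are the following.

(i) We prove the theorem from the definitions in two short steps. The first identifies the output as an affine function of a binomial variable with the correct mean, using the identity $\sum_{a,k}(y_a-y_k)=0$. The second compares two binomial distributions term by term.

(ii) The same proof gives a slightly stronger theorem, with $\frac{1}{4\epsilon}$ in place of $\frac{2}{3\epsilon}$ in~\eqref{eq-old}.

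\section{Related Work}

Earlier algorithms for the diagonal rely on Laplacian solvers and apply to undirected graphs~\cite{JiBaZh19,GrAnPrMe21}. The estimator studied here is due to Sun and Zhang~\cite{SuZh24}, who later adapted it to signed graphs~\cite{SuZh26}. The most direct earlier proof of~\eqref{eq-old} that we know is that of Sun, Zhou, and Zhang~\cite[Lemma~4.3 and Theorem~4.5]{SuZhZh24}. It obtains unbiasedness from a diagonal entry of $\Om(\mI+\mL)=\mI$, a step that we reuse, and otherwise follows the route described above. Both~\cite{SuZh24} and~\cite{SuZhZh24} observe that one sample takes only two values, and use this to bound its deviation. Their bound $\frac18$ on the relative variance is, in other variables, the elementary inequality~\eqref{eq-square} below.

Our Lemma~\ref{le-root} is the probabilistic form of the matrix-forest theorem of Chebotarev and Shamis~\cite{ChSh97}; see also Chaiken~\cite{Ch82}. Proving such identities by redirecting the arc that leaves one node is a known idea. Pitman and Tang~\cite[Section~2]{PiTa18} use it for the forest formula for hitting probabilities, and our proof is a summed version of that exchange.

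Bounding a tail by moving the mean of the distribution to the threshold is the classical change of measure behind the bounds of Chernoff~\cite{Ch52} and Hoeffding~\cite{Ho63}; see~\cite{Mu18} for a survey of proofs. Writing the exponent as an integral against $1/(x(1-x))$ is also standard, and a related binomial inequality is due to Massart~\cite{Ma90}. We claim no novelty for these tools. Our observation is that~\eqref{eq-square} can be applied inside the integral, after which all dependence on the graph and the node disappears.

\section{Preliminaries}

\subsection{Graph and Laplacian Matrix}

Throughout, $\calG=(V,E)$ is an unweighted simple digraph on $n$ nodes, not necessarily connected. An undirected edge is regarded as two opposite arcs. We write $N(i)=\{k:(i,k)\in E\}$ and $d_i=|N(i)|$. With $\mA$ the adjacency matrix and $\mD=\mathrm{diag}(d_1,\ldots,d_n)$, the Laplacian matrix is $\mL=\mD-\mA$. The symbol $\mathbb{I}_{\{\cdot\}}$ denotes an indicator, and logarithms are natural.

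\subsection{Spanning Forests and Forest Matrix}

A \emph{spanning converging forest}, or forest for short, is a set $\phi\subseteq E$ with no directed cycle and with at most one arc leaving each node. A node that no arc of $\phi$ leaves is a \emph{root}. Following the arcs of $\phi$ from node $i$ leads to a unique root $r_\phi(i)$. Let $\calF$ be the set of all forests, which includes the empty one. The \emph{forest matrix} is $\Om=(\mI+\mL)^{-1}=(\omega_{ij})$. The existence of this inverse is part of Lemma~\ref{le-root}.

\section{Binomial Interpretation of Forest Sampling}

In this section, we reduce the analysis of \textsc{SCFV+} to a question about one binomial variable.

\subsection{Root Probabilities by Cancellation}

We first connect the matrix with the forests.

\begin{lemma}\label{le-root}
The matrix $\mI+\mL$ is invertible. If $\phi$ is uniform on $\calF$, then $\mathbb{P}\{r_\phi(i)=j\}=\omega_{ij}$ for all $i,j\in V$.
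\end{lemma}

The $(i,i)$ entry of $\Om(\mI+\mL)=\mI$ reads $(1+d_i)\omega_{ii}-\sum_{j:(j,i)\in E}\omega_{ij}=1$. By Lemma~\ref{le-root}, the terms of this sum are probabilities of disjoint events. Hence
\begin{equation}\label{eq-diag}
\omega_{ii}=\frac{1+p_i}{1+d_i},\qquad\text{where } p_i=\mathbb{P}\{(r_\phi(i),i)\in E\}.
\end{equation}

\subsection{Distribution of the Output}

The algorithm \textsc{SCFV+}~\cite[Algorithm~3]{SuZh24} replaces $p_i$ in~\eqref{eq-diag} by an observed frequency. Algorithm~\ref{alg} states it with integer counters.

\begin{algorithm}[ht]
\caption{$\textsc{SCFV+}(\calG,l)$ of Sun and Zhang}\label{alg}
\Input{a digraph $\calG$ and a positive integer $l$}
\Output{estimates $\est[i]$ of $\omega_{ii}$ for $i\in V$}
$S_i\leftarrow0$ for all $i\in V$\;
\For{$t=1$ \KwTo $l$}{
  draw $\phi_t$ uniformly from $\calF$, independently of the earlier draws\;
  \For{$i\in V$}{
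    \lIf{$(r_{\phi_t}(i),i)\in E$}{$S_i\leftarrow S_i+1$}
  }
}
\Return $\est[i]=\dfrac{1+S_i/l}{1+d_i}$ for all $i\in V$\;
\end{algorithm}

The counter $S_i$ is binomial with parameters $l$ and $p_i$, and~\eqref{eq-diag} gives
\begin{equation}\label{eq-ratio}
\frac{\est[i]}{\omega_{ii}}=\frac{1+S_i/l}{1+p_i}.
\end{equation}

\section{Error Guarantee via Binomial Comparison}

In this section, we show that the ratio~\eqref{eq-ratio} is close to $1$ whatever the value of $p_i$.

\subsection{Comparison of Two Binomial Distributions}

Let $q$ be the frequency at which the ratio equals $1+\epsilon$, or $1-\epsilon$. Every count beyond $lq$ is exponentially more likely under success probability $q$ than under the true one. The exponent comes from the inequality
\begin{equation}\label{eq-square}
8x(1-x)\le(1+x)^2,
\end{equation}
which is a rearrangement of $(1-3x)^2\ge0$. Summing over the counts gives the following bound, in which the sign of $\eta$ selects the upper or the lower tail.

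\begin{lemma}\label{le-tail}
Let $S$ be binomial with parameters $l\ge1$ and $p\in[0,1]$. Let $\epsilon\in(0,1)$ and $\eta\in\{\epsilon,-\epsilon\}$, and define $q$ by $1+q=(1+\eta)(1+p)$. Then
\[
\mathbb{P}\{\eta\,(S/l-q)>0\}\le\exp\left(-\frac{4l\epsilon^2}{1+\epsilon}\right).
\]
\end{lemma}

\subsection{Sampling Number and Time Complexity}

Adding the two tails yields the main theorem.

\begin{theorem}\label{th-main}
Let $\calG$ be a digraph, $i\in V$, and $\epsilon,\delta\in(0,1)$. For every integer
\begin{equation}\label{eq-new}
l\ge\left(\frac{1}{4\epsilon}+\frac{1}{4\epsilon^2}\right)\log\frac{2}{\delta},
\end{equation}
the output of Algorithm~\ref{alg} satisfies $(1-\epsilon)\omega_{ii}\le\est[i]\le(1+\epsilon)\omega_{ii}$ with probability at least $1-\delta$.
\end{theorem}

Since $\frac23>\frac14$, the value~\eqref{eq-old} satisfies~\eqref{eq-new}. Thus Theorem~\ref{th-main} contains~\cite[Theorem~6.3]{SuZh24} for the whole range of parameters.

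The theorem holds for any method of drawing uniform forests. For completeness, we also recover the running time given in~\cite{SuZh24} when they are drawn by Wilson's algorithm. This supplement is the only place where we use outside results, namely the standard properties of that sampler stated in Appendix~\ref{ap-time}.

\begin{corollary}\label{co-time}
Suppose that $\calG$ is stored as arrays of out-neighbors and that a uniform random choice takes unit time. Then Algorithm~\ref{alg} can be run in expected time $O(ln)$. In particular, expected time $O(n\epsilon^{-2}\log\frac{2n}{\delta})$ suffices to estimate all $n$ diagonal entries simultaneously within relative error $\epsilon$, with probability at least $1-\delta$.
\end{corollary}

\section{Conclusions}

In this paper, we proved the relative error guarantee of \textsc{SCFV+} from the definitions, with a slightly smaller sampling number. One cancellation supplies the link between the matrix and the forests. One integral then replaces the variance formula, its maximization, the degree bounds, and the Bernstein-type inequality of the earlier proofs. The estimator itself is unchanged, and we refer to~\cite{SuZh24} for its experimental evaluation.

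\appendix
\section{Appendix}

The first three subsections, together with~\eqref{eq-diag} and~\eqref{eq-ratio}, form the complete proof of the main theorem. The last one concerns only the running time.

\subsection{Proof of Lemma~\ref{le-root}}

\begin{proof}
Let $\widehat{\Om}(\phi)$ be the matrix with entries $\widehat\omega_{ij}(\phi)=\mathbb{I}_{\{r_\phi(i)=j\}}$. The matrices are square, so it suffices to show that $(\mI+\mL)\,\mathbb{E}\{\widehat{\Om}(\phi)\}=\mI$. Fix $i,j\in V$. The $(i,j)$ entry of $(\mI+\mL)\widehat{\Om}(\phi)-\mI$ is
\[
g(\phi)=\big(\widehat\omega_{ij}(\phi)-\mathbb{I}_{\{i=j\}}\big)+\sum_{k\in N(i)}\big(\widehat\omega_{ij}(\phi)-\widehat\omega_{kj}(\phi)\big).
\]

Group the forests according to the forest $\psi$ that remains when the arc leaving $i$, if any, is deleted. Fix one group and put
\[
B=\{i\}\cup\{k\in N(i):r_\psi(k)\ne i\},\qquad y_k=\widehat\omega_{kj}(\psi).
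\]
Node $i$ is a root of $\psi$, so $y_i=\mathbb{I}_{\{i=j\}}$. Adding an arc $(i,a)$ to $\psi$ creates a cycle exactly when $r_\psi(a)=i$. The group therefore consists of $\psi_i=\psi$ and the forests $\psi_a=\psi\cup\{(i,a)\}$ with $a\in B\setminus\{i\}$.

In $\psi_a$, the nodes that had root $i$ in $\psi$ have root $r_\psi(a)$, and all other nodes keep their roots. Thus $\widehat\omega_{ij}(\psi_a)=y_a$, while for $k\in N(i)$ the value $\widehat\omega_{kj}(\psi_a)$ is $y_k$ if $k\in B$ and $y_a$ otherwise. It follows that
\[
\sum_{a\in B}g(\psi_a)=\sum_{a\in B}\sum_{k\in B}(y_a-y_k)=0 .
\]
Summing over the groups gives $\mathbb{E}\{g(\phi)\}=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{le-tail}}

\begin{proof}
Let $K=\{k\in\{0,\ldots,l\}:\eta(k/l-q)>0\}$. Since $q-p=\eta(1+p)$, the number $q$ lies strictly between $p$ and $k/l$ for every $k\in K$. The probability in question is zero if $K$ is empty. It is also zero if $p\in\{0,1\}$, because then $S/l=p$ almost surely. We may therefore assume that $p,q\in(0,1)$.

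Write $b_k(x)=\binom lk x^k(1-x)^{l-k}$, whose logarithmic derivative is $\frac{k-lx}{x(1-x)}$. For $k\in K$,
\[
\frac1l\log\frac{b_k(q)}{b_k(p)}
=\int_p^q\frac{k/l-x}{x(1-x)}\,dx
\ \ge\ 8\int_p^q\frac{q-x}{(1+x)^2}\,dx
=8\int_0^\eta\frac{t}{1+t}\,dt
\ \ge\ \frac{4\epsilon^2}{1+\epsilon}.
\]
Each integrand has the sign of $\eta$, as does the direction of integration, so the inequalities can be checked on absolute values. The first follows from $|k/l-x|\ge|q-x|$ and~\eqref{eq-square}, and the second from $0<1+t\le1+\epsilon$. The equality between them is the substitution $1+t=\frac{1+q}{1+x}$, for which $t=\frac{q-x}{1+x}$ and $\frac{dx}{1+x}=-\frac{dt}{1+t}$. Consequently,
\[
\mathbb{P}\{S\in K\}=\sum_{k\in K}b_k(p)\le e^{-4l\epsilon^2/(1+\epsilon)}\sum_{k\in K}b_k(q)\le e^{-4l\epsilon^2/(1+\epsilon)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th-main}}

\begin{proof}
By~\eqref{eq-ratio}, the events $\est[i]>(1+\epsilon)\omega_{ii}$ and $\est[i]<(1-\epsilon)\omega_{ii}$ are the two events of Lemma~\ref{le-tail} for $S=S_i$ and $p=p_i$. Their total probability is at most $2\exp(-4l\epsilon^2/(1+\epsilon))$, which is at most $\delta$ by~\eqref{eq-new}.
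\end{proof}

\subsection{Proof of Corollary~\ref{co-time}}\label{ap-time}

We use the following facts about Wilson's algorithm~\cite{Wi96}, with the step count in the form of~\cite[Proposition~1]{Ma00}. Consider a Markov chain on $V\cup\{\Delta\}$ that can reach $\Delta$ from every state, and let $\mP$ be its transition matrix restricted to $V$. The algorithm returns a spanning tree directed toward $\Delta$, with probability proportional to the product of the transition probabilities of its arcs. Its running time is linear in the number of steps of the chain that it simulates, and this number has expectation $\mathrm{tr}\,(\mI-\mP)^{-1}$.

\begin{proof}
Let the chain move from $i$ to a uniform element of $N(i)\cup\{\Delta\}$. All possible trees have the same weight $\prod_i(1+d_i)^{-1}$, and deleting $\Delta$ maps them bijectively onto $\calF$. The resulting forest is therefore uniform. Here $\mP=(\mI+\mD)^{-1}\mA$, so $(\mI-\mP)^{-1}=\Om(\mI+\mD)$. By~\eqref{eq-diag}, the expected number of steps is $\sum_i(1+p_i)\le2n$.

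Given a forest $\phi$, all values $r_\phi(i)$ can be found in time $O(n)$. To update the counters, scan $N(j)$ for each root $j$, and increase $S_i$ for those $i\in N(j)$ with $r_\phi(i)=j$. By Lemma~\ref{le-root} and~\eqref{eq-diag}, the expected number of arcs scanned is $\sum_jd_j\omega_{jj}\le2n$. Each sample thus takes expected time $O(n)$. For the last assertion, apply Theorem~\ref{th-main} with $\delta/n$ in place of $\delta$ and take a union bound over the nodes.
\end{proof}

\end{document}
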